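# Pinwheel crystals in coupled cortical maps: a short proof for the low order coupling energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation preference (OP) and ocular dominance (OD) form two interleaved maps in the visual cortex. Reichl, Heide, Löwel, Crowley, Kaschube and Wolf found that coupling to a hexagonal OD map turns the optimal OP map from stripes into a crystal of pinwheels, whose layout depends on the coupling energy. Their argument uses numerically computed eigenvalues and a comparison of selected solution branches. We give a short proof that needs no numerical computation. The setting is that of their main text: cubic amplitude equations with six OP modes, a fixed stable OD pattern of the same wavelength, and either of the two low order coupling energies. Completing one square yields the exact stability interval of each crystal. On explicit subintervals it shows that the crystal is, up to symmetry, the only ground state and the only local minimum. The same identity gives the pinwheel-free optima. Two side statements of the original article need correction. Under product-type coupling, biased OD stripes can have optima with pinwheels. In both crystals, iso-orientation lines are exactly perpendicular to OD borders only at isolated points.

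## Author Summary

Pinwheels are points of the visual cortex around which all preferred stimulus orientations occur. In a standard model they are absent from the optimal map unless a second map holds them in place. Earlier work established this effect partly by computer. We show that it can be checked by hand in the reduced model used there. The idea is to compare the orientation selectivity of an arbitrary map with that of a candidate optimum. This turns the energy into a short expression in six points of the plane. The pinwheel crystal is the configuration in which three of the points form an equilateral triangle and the other three lie at its center.

## Introduction

Orientation columns in the visual cortex are arranged around point singularities called pinwheels [1]. In many developmental models these annihilate in pairs [2], which raises the question of what preserves them. Reichl, Löwel and Wolf showed that an eighth order coupling to a patchy OD map can do so [3]. Reichl et al. [4] then classified the couplings allowed by symmetry and analyzed two representatives of lowest order. A companion article simulates the field equations [5].

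The main result of [4] concerns these two energies. With OD hexagons, each stabilizes its own pinwheel crystal above a critical coupling strength. The crystal becomes the optimal map, and still stronger coupling abolishes orientation selectivity. The derivation inserts a phase ansatz into the amplitude equations and computes the eigenvalues of $12\times12$ stability matrices numerically. Competing branches are followed by Newton's method. We know of no later treatment that removes these numerical steps.

Here both energies are handled by one identity, which expresses that the quartic term is convex in the squared selectivity. This device is known from uniqueness proofs for Ginzburg–Landau minimizers [6] and from low-rank semidefinite optimization [7,8]. What is new is its explicit evaluation for these maps and the estimates drawn from it.

We first state the result as a theorem, derive the identity and find the pinwheel-free optima. Next we bring the two couplings to a common form and read off the stability, optimality and layout of the crystals. The two corrections to [4] are proved in Methods. We do not treat the eighth order energies of the supplement to [4], or the end points of the competing branches.

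## Results

### 1.1 Modeling the coupled maps

The OP map is a complex field $z(\mathbf x)$ with preferred orientation $\vartheta=\frac12\arg z$. A *pinwheel* is an isolated zero of $z$ with nonzero winding number, and its *charge* is half that number. The OD map is a real field $o(\mathbf x)$. Both maps have wavelength $\Lambda=2\pi$. For $j$ modulo 3 put

$$\mathbf k_j=\left(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3\right),\qquad \theta_j=\mathbf k_j\cdot\mathbf x,\qquad c_j=\sqrt2\cos\theta_j,\qquad s_j=\sqrt2\sin\theta_j .$$

Then $\theta_1+\theta_2+\theta_3=0$. The six functions $c_j,s_j$ are orthonormal for the spatial mean $\langle\cdot\rangle$. Let $H$ be their complex span, and write $N=\langle|z|^2\rangle$ and $\omega=e^{2\pi i/3}$.

As in [4], the backreaction of $z$ on $o$ is neglected. The amplitude equations are then the gradient flow $\partial_tA=-\partial V/\partial\bar A$ of the six coefficients $A$ of $z\in H$, with

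$$V[z]=\Big\langle-r|z|^2+\tfrac12|z|^4+U\Big\rangle,\qquad U=\alpha\,o^2|z|^2\quad\text{or}\quad U=\beta\,|\nabla z\cdot\nabla o|^2 . \tag{1}$$

Here $r>0$. The two couplings are called *product-type* and *gradient-type*, and $\kappa\ge0$ stands for $\alpha$ or $\beta$. The OD map is a constant $\delta$ or one of the patterns

$$\begin{aligned}
\text{stripes:}\quad&o=\delta+2B\cos\theta_1, && B>2\delta\ge0, && r_o=3(\delta^2+B^2),\\
\text{hexagons:}\quad&o=\delta-2B\textstyle\sum_j\cos\theta_j, && 0<\delta/5<B<2\delta, && r_o=3(\delta^2+5B^2-2\delta B).
\end{aligned}\tag{2}$$

The mean $\delta$ measures the bias towards one eye, and $r_o$ is the OD control parameter. The inequalities are the full stability ranges of these patterns (see Methods). For OD stripes with gradient-type coupling we follow [4] and also admit the two unit wavevectors perpendicular to $\mathbf k_1$.

A *ground state* is a global minimizer of $V$. A stationary state is *stable* if the Hessian of $V$ is positive definite transverse to the orientation shifts $z\mapsto e^{i\varphi}z$. It is *unstable* if the Hessian has a negative direction.

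For OD hexagons we use the following notation.

| | product-type | gradient-type |
|---|---|---|
| $e_j$ | $s_j$ | $c_j$ |
| $\lambda$ | $\delta^2+5B^2-2\delta B$ | $3B^2/2$ |
| $g$ | $6\delta B$ | $15B^2/2$ |
| $g'$ | $2B\min(2\delta-B,\ 5B-\delta)$ | $B^2/2$ |

In both columns $g\ge2g'>0$. In the first this follows from $5(2\delta-B)+(5B-\delta)=9\delta$. Hence

$$\kappa_s=\frac r{\lambda+\frac94g}\ <\ \kappa_g=\frac r{\lambda+3g'}\ <\ \kappa_u=\frac r{\lambda+g'}\ <\ \kappa_c=\frac r\lambda .$$

**Theorem.** *In the model (1), (2) the following hold.*

**(a) Pinwheel-free optima.** *For $\kappa=0$ the ground states are plane waves. Ground states also have no pinwheels in each of these cases:*

- *the OD map is fixed and $\kappa$ is sufficiently small;*
- *the OD map is constant;*
- *the OD map is striped and the coupling is gradient-type;*
- *the OD map is striped, the coupling is product-type, and either $\delta=0$ or $\alpha\ge\alpha_1:=r/(\delta^2+4B^2-6\delta B)$.*

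**(b) Crystallization.** *For OD hexagons and $\kappa<\kappa_c$, the field*

$$z_*=\sqrt{n/3}\ \sum_j\omega^je_j,\qquad n=\tfrac23(r-\kappa\lambda), \tag{3}$$

*is stationary. It is unstable for $\kappa<\kappa_s$ and stable for $\kappa_s<\kappa<\kappa_c$. Up to orientation shifts and complex conjugation, it is the only ground state for $\kappa_g\le\kappa<\kappa_c$ and the only local minimum for $\kappa_u\le\kappa<\kappa_c$.*

**(c) Suppression.** *For OD hexagons and $\kappa\ge\kappa_c$, every trajectory tends to $z=0$. The same holds for OD stripes with product-type coupling and $\alpha\ge3r/r_o$.*

**(d) Layout.** *For product-type coupling, $z_*$ has six pinwheels per unit cell: three of charge $\frac12$ at the OD extrema and three of charge $-\frac12$ at the OD saddle points. For gradient-type coupling it has three: two of charge $\frac12$ at the OD maxima and one of charge $-1$ at the OD minimum.*

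Each Fourier mode of (3) has modulus $\sqrt{(r-\kappa\lambda)/9}$. These fields are the uniform solutions $\Delta=\pi$ and $\Delta=0$ of [4], called there the Ipsi-center crystal and, after [9], the Braitenberg crystal.

### 1.2 Calculating ground states by completing a square

Fix $z_0\in H$ and define the Hermitian form

$$L_{z_0}[z]=\big\langle(|z_0|^2-r)|z|^2+U\big\rangle .$$

Its matrix in the basis $c_j,s_j$ is real. For every $z$,

$$V[z]=L_{z_0}[z]+\tfrac12\big\langle(|z|^2-|z_0|^2)^2\big\rangle-\tfrac12\langle|z_0|^4\rangle . \tag{4}$$

This has three consequences.

**(i)** The field $z_0$ is stationary exactly when $z_0\in\ker L_{z_0}$, because the middle term vanishes to second order at $z_0$. Then $\operatorname{Re}z_0$ and $\operatorname{Im}z_0$ also lie in the kernel.

**(ii)** If $z_0$ is stationary and $L_{z_0}\ge0$, then $z_0$ is a ground state. Every ground state then lies in $\ker L_{z_0}$ and has modulus $|z_0|$.

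**(iii)** If a local minimum $z_0$ is real up to a constant phase, then $L_{z_0}\ge0$. Indeed, for real $z_0$ and $f$ we have $V[z_0+i\varepsilon f]-V[z_0]=\varepsilon^2L_{z_0}[f]+O(\varepsilon^4)$.

Suppression needs only a lower bound on the coupling. If $\langle U\rangle\ge rN$ on $H$, then

$$\tfrac12\,\partial_tN=rN-\langle U\rangle-\langle|z|^4\rangle\le-N^2, \tag{5}$$

so every trajectory tends to zero.

### 1.3 Pinwheel-free optima

Taking for $z_0$ a plane wave of modulus $\sqrt r$ gives

$$V=\langle U\rangle+\tfrac12\langle(|z|^2-r)^2\rangle-\tfrac12r^2 .$$

For $\kappa=0$ the ground states are therefore the fields with $|z|^2=r$. These are plane waves. Otherwise the two wavevectors of $z$ that are extreme in a generic direction would contribute an uncancelled oscillating term to $|z|^2$.

For small $\kappa$, comparison with $z_0$ shows that ground states satisfy $\langle(|z|^2-r)^2\rangle=O(\kappa)$. The function $|z|^2-r$ lies in a fixed finite-dimensional space, so it is uniformly small and $z$ has no zeros.

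A constant OD map at most replaces $r$ by $r-\alpha\delta^2$, so the ground states are plane waves or zero. For OD stripes with gradient-type coupling, the perpendicular plane wave has $U=0$. All ground states then again have $|z|^2=r$.

It remains to treat OD stripes with product-type coupling. Multiplication by $\cos2\theta_1$ or $\cos\theta_1$, followed by projection to $H$, has these eigenvalues:

| | $s_1$ | $c_1$ | $c_2-c_3,\ s_2+s_3$ | $c_2+c_3,\ s_2-s_3$ |
|---|---|---|---|---|
| $\cos2\theta_1$ | $-\frac12$ | $\frac12$ | $0$ | $0$ |
| $\cos\theta_1$ | $0$ | $0$ | $-\frac12$ | $\frac12$ |

Since $o^2=\delta^2+2B^2+2B^2\cos2\theta_1+4\delta B\cos\theta_1$, the form $\langle o^2|z|^2\rangle$ has eigenvalues

$$\delta^2+B^2,\qquad\delta^2+3B^2,\qquad\delta^2+2B^2\mp2\delta B . \tag{6}$$

The smallest is $\delta^2+B^2=r_o/3$, so (5) proves (c) for stripes.

For $\alpha<3r/r_o$ put $d=r-\alpha(\delta^2+4B^2)$ and $z_\parallel=p\,s_1+iq\,c_1$, where

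$$(p^2,\ q^2,\ \eta)=\begin{cases}(2\alpha B^2+d/2,\ \ d/2,\ \ 0),&d\ge0,\\ (2\alpha B^2+2d/3,\ \ 0,\ \ -d/3),&d<0.\end{cases}$$

The second case is the orientation scotoma solution of [4]. In both cases

$$\alpha o^2+|z_\parallel|^2-r=\eta\,(1+2\cos2\theta_1)+4\alpha\delta B\cos\theta_1 .$$

In the order of the table, $L_{z_\parallel}$ thus has eigenvalues

$$0,\qquad2\eta,\qquad\eta-2\alpha\delta B,\qquad\eta+2\alpha\delta B . \tag{7}$$

As $q\eta=0$, the field $z_\parallel$ is stationary. The eigenvalues are nonnegative if $\delta=0$, or if $d\le-6\alpha\delta B$, which means $\alpha\ge\alpha_1$. By (ii), $z_\parallel$ is then a ground state, and the modulus of every ground state depends on $\theta_1$ alone. Such a field has no isolated zeros. This proves (a).

### 2.1 Coupling to OD hexagons

For complex numbers write $(w,w')=\operatorname{Re}(\bar ww')$. For triples write $|u|^2=\sum_j|u_j|^2$ and $\Sigma u=\sum_ju_j$, so that $2\sum_{j<l}(u_j,u_l)=|\Sigma u|^2-|u|^2$. If $z=\sum_j(u_jc_j+v_js_j)$, then

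$$\begin{aligned}|z|^2=N&+\sum_j\Big[(|u_j|^2-|v_j|^2)\cos2\theta_j+2(u_j,v_j)\sin2\theta_j\Big]\\&+2\sum_{j<l}\Big[(u_j,u_l)\,c_jc_l+(v_j,v_l)\,s_js_l\Big]+2\sum_{j\ne l}(u_j,v_l)\,c_js_l .\end{aligned}\tag{8}$$

The functions in this expansion are orthogonal. This is because the wavevectors $0$, $\pm2\mathbf k_j$ and $\pm\mathbf k_j\pm\mathbf k_l$ ($j<l$) are distinct, and any two of the angles are independent and uniform over a unit cell. The mean square is $\frac12$ for $\cos2\theta_j$ and $\sin2\theta_j$, and $1$ for the others.

**Product-type energy.** Using $\sqrt2\,c_3=c_1c_2-s_1s_2$ and its cyclic versions, we get

$$o^2=\delta^2+6B^2+2B^2\sum_j\cos2\theta_j+\sum_{j<l}\big[(4B^2-2\delta B)\,c_jc_l+2\delta B\,s_js_l\big].$$

Pairing this with (8) gives

$$\langle o^2|z|^2\rangle=\lambda N+2\delta B\,|\Sigma v|^2+2B\big[(2\delta-B)|u|^2+(2B-\delta)|\Sigma u|^2\big]. \tag{9}$$

The form in square brackets has eigenvalues $2\delta-B$ (twice) and $5B-\delta$.

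**Gradient-type energy.** Since $\mathbf k_j\cdot\mathbf k_l=-\frac12$ for $j\ne l$,

$$\frac{\nabla z\cdot\nabla o}{\sqrt2B}=-\Sigma u+\sum_j(u_j\cos2\theta_j+v_j\sin2\theta_j)+\frac12\sum_{j<l}(u_j+u_l)s_js_l-\frac12\sum_{j\ne l}v_jc_js_l .$$

By orthogonality,

$$\langle|\nabla z\cdot\nabla o|^2\rangle=B^2\big[\tfrac32N+\tfrac52|\Sigma u|^2+\tfrac12|v|^2\big]. \tag{10}$$

**The common form.** Put $(a,b)=(v,u)$ for the product-type energy and $(a,b)=(u,v)$ for the gradient-type energy. Thus $a_j$ is the coefficient of $e_j$. Both (9) and (10) become

$$\langle U\rangle=\kappa\Big[\lambda N+\tfrac g3|\Sigma a|^2+Q(b)\Big],\qquad Q(b)\ge g'|b|^2, \tag{11}$$

with a Hermitian form $Q$. In particular $\langle U\rangle\ge\kappa\lambda N$, and (5) completes the proof of (c).

Exchanging $u$ and $v$ only permutes the coefficients in (8), up to sign, among functions of equal norm. The two energies can therefore be treated together from now on.

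### 2.2 Stationary solutions and their stability

Let $\kappa<\kappa_c$. The crystal (3) has $b=0$, $|a_j|^2=n/3$ and $(a_j,a_l)=-n/6$ for $j\neq l$. By (8),

$$\langle|z_*|^2|z|^2\rangle=nN+\tfrac n6\big(|a|^2-|b|^2\big)-\tfrac n3\big(|\Sigma a|^2-|a|^2\big)=\tfrac32nN-\tfrac n3|\Sigma a|^2-\tfrac23n|b|^2 .$$

Since $\frac32n=r-\kappa\lambda$, the terms in $N$ cancel in $L_{z_*}$. What remains depends only on $\Sigma a$ and $b$. Both vanish at $z_*$, so $z_*$ is stationary by (i). Evaluating the square in (4) by (8) now gives the central formula:

$$V[z]-V[z_*]=\tfrac13(\kappa g-n)|\Sigma a|^2+\kappa Q(b)-\tfrac23n|b|^2+T_1+T_2+T_3, \tag{12}$$

$$\begin{aligned}
T_1&=\tfrac12(N-n)^2+\tfrac14\sum_j\big(|a_j|^2-|b_j|^2-\tfrac n3\big)^2,\\
T_2&=2\sum_{j<l}\Big[\big((a_j,a_l)+\tfrac n6\big)^2+(b_j,b_l)^2\Big],\\
T_3&=\sum_j(a_j,b_j)^2+2\sum_{j\ne l}(a_j,b_l)^2 .
\end{aligned}$$

A general perturbation of $z_*$ consists of a small $b$ together with

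$$a_j=\sqrt{n/3}\,\big[(1+\xi_1)\omega^j+\xi_2\bar\omega^j+\xi_0\big].$$

Then $|\Sigma a|^2=3n|\xi_0|^2$. To first order, $N-n=2n\operatorname{Re}\xi_1$ and

$$|a_j|^2-\tfrac n3=\tfrac{2n}3\operatorname{Re}\big[\xi_1+\omega^j(\xi_2+\bar\xi_0)\big],\qquad(a_{j-1},a_{j+1})+\tfrac n6=\tfrac n3\operatorname{Re}\big[-\xi_1+\omega^j(2\xi_2-\bar\xi_0)\big].$$

We use the identity $\sum_j\big(\operatorname{Re}[w+\omega^jw']\big)^2=3(\operatorname{Re}w)^2+\frac32|w'|^2$. To second order it gives

$$T_1+T_2=n^2\Big[3(\operatorname{Re}\xi_1)^2+\tfrac16|\xi_2+\bar\xi_0|^2+\tfrac13|2\xi_2-\bar\xi_0|^2\Big],\qquad T_3=n|b|^2-\tfrac n3\sum_j\big(\operatorname{Re}\bar\omega^jb_j\big)^2 .$$

The quadratic part of (12) is therefore

$$3n^2(\operatorname{Re}\xi_1)^2+\tfrac32n^2\big|\xi_2-\tfrac13\bar\xi_0\big|^2+n\big(\kappa g-\tfrac23n\big)|\xi_0|^2+\kappa Q(b)+\tfrac n3\sum_j\big(\operatorname{Im}\bar\omega^jb_j\big)^2 . \tag{13}$$

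The absent variable $\operatorname{Im}\xi_1$ is the orientation shift. Only one coefficient can be negative. Hence $z_*$ is stable if $\kappa g>\frac23n$ and unstable if $\kappa g<\frac23n$. These conditions are $\kappa>\kappa_s$ and $\kappa<\kappa_s$.

The calculation also covers the other uniform solution of [4], obtained by exchanging the roles of sines and cosines. The equality in (11) then holds with other $\lambda$, $g$ and $Q$, and $Q$ is negative at $b_j=\omega^j$. By (13), that solution is unstable for every $\kappa>0$ at which it exists.

### 2.3 Phase diagram

**Ground states.** Let $\kappa_g\le\kappa<\kappa_c$. Then $\kappa g'\ge n/2$, and so $\kappa g\ge n$. With $m=|b|^2$, formula (12) gives

$$V[z]-V[z_*]\ge T_1+T_2+T_3-\tfrac16nm .$$

Choose the overall phase of $z$ to minimize $\sigma=\sum_j(\operatorname{Im}a_j)^2$, and put $\tau=\max(n/6-\sigma,\,0)$. We bound the three terms in turn.

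1. With $t=|a|^2-n$, Cauchy–Schwarz gives $T_1\ge\frac12(t+m)^2+\frac1{12}(t-m)^2\ge\frac16m^2$.
2. Two of the three numbers $\operatorname{Re}a_j$ have a nonnegative product. For that pair $(a_j,a_l)\ge\operatorname{Im}a_j\operatorname{Im}a_l\ge-\sigma$. Hence $T_2\ge2\tau^2$.
3. By the choice of phase, $\sum_j(a_j,w)^2\ge\sigma|w|^2$ for all $w\in\mathbb C$. Hence $T_3\ge\sigma m$.

Adding these,

$$V[z]-V[z_*]\ \ge\ \tfrac16m^2-\tau m+2\tau^2\ =\ \tfrac1{24}m^2+2\big(\tau-\tfrac m4\big)^2\ \ge\ 0 .$$

Equality forces $b=0$, and then (12) forces $T_1=T_2=0$. The $a_j$ thus have modulus $\sqrt{n/3}$ and mutual angles of $120^\circ$. This means $z=e^{i\varphi}z_*$ or $z=e^{i\varphi}\bar z_*$.

**Local minima.** Let $\kappa_u\le\kappa<\kappa_c$, and let $z_0$ be a local minimum. By (ii) and the result just proved, it suffices to show $L_{z_0}\ge0$. If $\operatorname{Re}z_0$ and $\operatorname{Im}z_0$ are linearly dependent, this is (iii).

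Otherwise they span a plane in $\ker L_{z_0}$. On the four-dimensional space of real fields with $a_1=a_2=a_3$, formula (11) gives $\langle U\rangle\ge\kappa(\lambda+g')N\ge rN$. Every nonzero $f$ in that space thus has $L_{z_0}[f]\ge\langle|z_0|^2f^2\rangle>0$. The plane and this space are therefore complementary in the six-dimensional space of real fields, so $L_{z_0}\ge0$. This completes the proof of (b).

**The borders.** For the product-type energy the stability interval is

$$\frac{6r}{2r_o+81\,\delta B}<\alpha<\frac{3r}{r_o}.$$

For the gradient-type energy, $\kappa_s,\kappa_g,\kappa_u,\kappa_c$ correspond to

$$\frac{\beta B^2}r=\frac8{147},\qquad\frac13,\qquad\frac12,\qquad\frac23 .$$

Both upper ends agree with [4]. The value $8/147\approx0.054$ is the border found numerically there as $0.05$.

### 2.4 Interaction induced pinwheel crystals

A unit cell is parametrized by $(\theta_1,\theta_2)$ modulo $2\pi$ and has area $2\Lambda^2/\sqrt3$. Since the $e_j$ are real, $z_*$ vanishes exactly where $e_1=e_2=e_3$.

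**Product-type energy.** Here $(\partial_1+i\partial_2)o=\sqrt2B\sum_j\omega^js_j$, so the crystal is a positive multiple of the gradient of the OD map. Its zeros are the critical points of $o$.

Equal sines mean that any two angles are equal or have sum $\pi$. If some pair has sum $\pi$, the third angle is $\pi$ and all sines vanish. This gives the three permutations of $(0,\pi,\pi)$. Otherwise all angles are equal, with value $0$ or $\pm2\pi/3$.

The Hessian of $o$ is $2B\sum_j\cos\theta_j\,\mathbf k_j\mathbf k_j^{\mathsf T}$. It equals $3B\,I$ at the origin and $-\frac32B\,I$ at the two points $\theta_j=\pm2\pi/3$. At the other three points its eigenvalues are $B$ and $-3B$. The winding number of a gradient at a nondegenerate zero is the sign of the Hessian determinant, which gives the stated charges.

**Gradient-type energy.** Equal cosines mean that any two angles are equal or opposite. If two are opposite, the third is $0$ and all cosines equal $1$. The zeros are therefore the three OD extrema.

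Let $\zeta$ be the displacement from a zero, viewed as a complex number. It changes $\theta_j$ by $\operatorname{Re}(\bar\omega^j\zeta)$. The leading term of $\sum_j\omega^j\cos\theta_j$ is then $\mp\frac{3\sqrt3}4\zeta$ at the two maxima and $-\frac38\bar\zeta^{\,2}$ at the minimum. This proves (d), and with it the theorem. ∎

The pinwheel densities per $\Lambda^2$ are $3\sqrt3\approx5.2$ and $3\sqrt3/2\approx2.6$, as in [4].

## Discussion

**Summary of results.** For OD hexagons, both low order energies reduce to the form (11). They select different crystals because one favors sine modes and the other cosine modes. Formula (12) then gives stability by a second order expansion, and global optimality by three one-line estimates.

**Comparison to previous work.** The model, the two crystals, their pinwheel positions and the suppression thresholds are due to Reichl et al. [4]. Bounding the excess energy by a quadratic form, as in (ii), is the method of Ignat, Nguyen, Slastikov and Zarnescu [6]. Statements (ii) and (iii) are also elementary instances of the optimality criteria in [8, Theorems 3 and 6], which build on [7].

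Expression (13) replaces the stability matrices of [4] and their numerical diagonalization. Section 2.3 compares the crystal with every field in $H$, so no competing branch has to be found. The borders $\kappa_s$ and $\kappa_c$ are exact, whereas $\kappa_g$ and $\kappa_u$ are sufficient bounds.

For the gradient-type energy, [4] finds numerically that the last competitor it follows loses stability at $\beta B^2/r\approx0.36$. Our ground state interval $[\frac13,\frac23)$ contains the whole range from there to suppression. We exclude all other local minima only from $\frac12$ on. Their absence between $0.36$ and $\frac12$ remains a numerical observation, and we likewise make no such claim below $\kappa_u$ for the product-type energy.

**Conditions for pinwheel stabilization.** Among the OD patterns considered, the theorem confirms that optima with pinwheels require a nonzero bias. The stronger statement in [4], that OD stripes cannot stabilize pinwheels, fails for the product-type energy. For every stripe pattern in (2) with $\delta>0$, the ground states in $H$ contain pinwheels when $\alpha$ is slightly below $\alpha_1$ (see Methods). The restriction in the last case of (a) therefore cannot be dropped.

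**The geometry of the crystals.** The pinwheels at OD saddle points were regarded as unexpected in [4]. They occur because the product-type energy is lowest on the translation modes $\partial_1o$ and $\partial_2o$. The optimal map is then the OD gradient, which vanishes at every critical point. The intersection angles, reported in [4] as exactly $90^\circ$, take that value only on the mirror axes of the pattern (see Methods).

**Conclusions.** Pinwheel crystallization under the two low order energies has an elementary proof within the amplitude equations of [4]. As there, stability refers to perturbations within the retained modes at a fixed OD map.

## Methods

The proof of the theorem does not use this section.

### Intersection angles

Put $C_j=\cos\theta_j$ and $h=\sum_jC_j$. Let $Z=\sum_j\omega^jf_j$, with $f_j=\cos\theta_j$ or $f_j=\sin\theta_j$. For distinct $j,l,m$ the addition formulas give

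$$\sin\theta_j\sin\theta_l=C_jC_l-C_m,\qquad C_j\sin\theta_l+C_l\sin\theta_j=-\sin\theta_m .$$

It follows that $\nabla h\cdot\nabla f_j=-\frac12(C_j+h\pm1)f_j+R$, with the upper sign for cosines and $R$ independent of $j$. Since $\nabla\vartheta=\frac12\operatorname{Im}(\nabla Z/Z)$ and $\nabla o=-2B\nabla h$, both crystals satisfy

$$|Z|^2\,\nabla\vartheta\cdot\nabla o=\tfrac{\sqrt3}4B\sum_jf_jf_{j+1}(C_{j+1}-C_j)=\tfrac{\sqrt3}4B\,(C_1-C_2)(C_2-C_3)(C_3-C_1).$$

The right side is of sixth order at the OD minimum, but it vanishes only on the mirror axes $\theta_j\equiv\pm\theta_l$. Along each axis $h$ is analytic and nonconstant. The OD border $h=\delta/(2B)$ therefore meets the axes only at isolated points.

### Pinwheels induced by biased OD stripes

Consider OD stripes with $\delta>0$ and product-type coupling, in the notation of Section 1.3. Let $F$ be the span of $c_2-c_3$ and $s_2+s_3$. With $Y=(\theta_2-\theta_3)/2$, its real elements are the multiples of $\sin(\theta_1/2)\sin(Y-Y_0)$, $Y_0\in\mathbb R$. For real $f\in F$ with $\langle f^2\rangle=1$, (4) and (7) give

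$$V[z_\parallel+i\varepsilon f]-V[z_\parallel]=\varepsilon^2\big(\eta-2\alpha\delta B+2q^2\big)+O(\varepsilon^3).$$

Thus $z_\parallel$ is unstable for $-6\alpha\delta B<d<2\alpha\delta B$. This is an interval of couplings with upper end $\alpha_1$.

At $\alpha=\alpha_1$ we have $\ker L_{z_\parallel}=\mathbb Cs_1\oplus F$. By (ii), every ground state lies in this kernel and has modulus $|p\,s_1|$. It therefore vanishes on the line $\theta_1=\pi$, so its component in $F$ is zero and it equals $e^{i\varphi}p\,s_1$.

Now take any ground states $z_\nu$ at couplings $\alpha_\nu<\alpha_1$ tending to $\alpha_1$. They are bounded, since $V[z_\nu]\le0$. After passing to a subsequence and shifting phases, they converge to $p\,s_1$.

For large $\nu$, the field $z_\nu$ is not real up to a phase. If it were, (iii) and (ii) would show that all its translates in $Y$, which are also ground states, have the same modulus. Then $z_\nu$ would depend on $\theta_1$ alone. But (4) and (7) show that $z_\parallel$ minimizes $V$ among such fields, and $z_\parallel$ is unstable.

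Hence $\operatorname{Re}z_\nu$ and $\operatorname{Im}z_\nu$ span a plane in $\ker L_{z_\nu}$. Along a further subsequence these planes converge to a plane of real fields in $\mathbb Cs_1\oplus F$ that contains $s_1$. The limit is spanned by $\sin\theta_1$ and some $\sin(\theta_1/2)\sin(Y-Y_0)$. These two functions have a transversal common zero at $(\theta_1,Y)=(\pi,Y_0)$. By the implicit function theorem, $z_\nu$ has a nondegenerate zero for large $\nu$. Since the sequence was arbitrary, all ground states have pinwheels for $\alpha$ slightly below $\alpha_1$.

### Stationary OD patterns and their stability

The conditions in (2) are standard [4,10] and follow from the forms already computed. Write $o=\delta+\tilde o$, and let $P$ be the orthogonal projection to $H$. The OD amplitude equation is $\partial_t\tilde o=r_o\tilde o-P(o^3)$.

For stripes and hexagons, symmetry gives $P(o^3)=\mu\tilde o$ for some $\mu$. Differentiating in space gives $3P(o^2\partial_io)=\mu\,\partial_io$. By (6) and (9), the stationarity condition $r_o=\mu$ is the relation stated in (2).

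The linearization is $f\mapsto r_of-3P(o^2f)$. The pattern is thus linearly stable up to translations exactly when the translation modes span the lowest eigenspace of $\langle o^2f^2\rangle$. By (6) this means $B>2\delta$ for stripes. By (9) it means $\delta/5<B<2\delta$ for hexagons. The borders are $r_o=15\delta^2$ for stripes, and $r_o=51\delta^2$ and $r_o=\frac{12}5\delta^2$ for hexagons. With the bias parameter $\gamma=\delta^3+(1-r_o)\delta$, they are the values $\gamma_2^*$, $\gamma^*$ and $\gamma_4^*$ of [4].

## References

1. Bonhoeffer T, Grinvald A (1991) Iso-orientation domains in cat visual cortex are arranged in pinwheel-like patterns. Nature 353: 429–431.
2. Wolf F, Geisel T (1998) Spontaneous pinwheel annihilation during visual development. Nature 395: 73–78.
3. Reichl L, Löwel S, Wolf F (2009) Pinwheel stabilization by ocular dominance segregation. Phys Rev Lett 102: 208101.
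4. Reichl L, Heide D, Löwel S, Crowley JC, Kaschube M, Wolf F (2011) Coordinated optimization of visual cortical maps (I) Symmetry-based analysis. arXiv:1102.3353.
5. Reichl L, Heide D, Löwel S, Crowley JC, Kaschube M, Wolf F (2012) Coordinated optimization of visual cortical maps (II) Numerical studies. arXiv:1201.4726.
6. Ignat R, Nguyen L, Slastikov V, Zarnescu A (2017) On the uniqueness of minimisers of Ginzburg–Landau functionals. arXiv:1708.05040. See also arXiv:1806.10453, Section 2.
7. Burer S, Monteiro RDC (2003) A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math Program 95: 329–357.
8. Journée M, Bach F, Absil PA, Sepulchre R (2008) Low-rank optimization for semidefinite convex problems. arXiv:0807.4423.
9. Braitenberg V, Braitenberg C (1979) Geometry of orientation columns in the visual cortex. Biol Cybern 33: 179–186.
10. Cross MC, Hohenberg PC (1993) Pattern formation outside of equilibrium. Rev Mod Phys 65: 851–1112.
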